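\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{times}
\usepackage{amsmath,amsfonts,amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage[noadjust]{cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\bbW}{\mathbb{W}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\D}{\mathfrak{D}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\law}{law}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{problem}[thm]{Problem}

\title{\LARGE \bf Discrete Swarm Tracking Control: The Price of Indivisibility in Wasserstein Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

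\begin{document}
\maketitle

\begin{abstract}
A swarm that tracks a demand distribution, trading squared Wasserstein distance against kinetic energy, can be planned as a curve in Wasserstein space. Such a curve may divide an agent, which no real swarm can do. We quantify the resulting loss in a compact convex subset of $\R^n$, $n\ge2$. For $N$ identical agents at arbitrary distinct positions, and any measurable time-varying demand known in advance, the optimal cost exceeds the continuum optimum by $O(N^{-2/n})$ per unit time plus a one-time term $O(N^{-2/n}\log N)$. For every demand of bounded density, the gap has exact order $TN^{-2/n}$ once the horizon $T$ exceeds $\log N$ closed-loop time constants. The logarithm is absent for static demands, and whether it is ever needed is left open. We also give bounds for unequal masses, for finitely many demand scenarios revealed in stages, and for first-order mean-field control with Lipschitz semiconcave costs.
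\end{abstract}

\section{Introduction}

Motion planning for a large robotic swarm becomes much simpler when the swarm is replaced by a distribution of mass. The plan must still be executed by finitely many vehicles, and a distribution can do something a vehicle cannot: it can go two ways at once. How much of the predicted performance depends on this freedom is a basic question about any continuum model.

We study this question for the tracking model of Emerick and Bamieh \cite{EB}, in which a resource swarm pays for its kinetic energy and for its squared Wasserstein distance to a demand. They solve the case of an absolutely continuous resource and a static demand by optimizing over curves in Wasserstein space. They note that this step fails when the resource has atoms, and they leave open discrete resources, moving demands, and the error of the continuum approximation. Later work solves the one-dimensional problem \cite{EPB} and proposes a predictive controller supported by simulations \cite{EJB}. In higher dimensions, the available tools come from two directions: mean-field limits and quantization.

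In the mean-field approach, one compares the $N$-agent and continuum optimal costs directly. Convergence holds in great generality \cite{CLOS}. For costs that are only Lipschitz in the Wasserstein distance, the best error one can expect has order $N^{-1/n}$; see \cite{CDJM} for degenerate noise and \cite{Munoz} for sharp results with noise. The squared distance behaves better under independent sampling: the error is $O(N^{-2/n})$ when $n\ge5$. In the physical dimensions $n=2,3$, however, it is only $O(N^{-1/2})$ \cite{Chizat}.

In the quantization approach, one approximates a distribution by $N$ well-placed points, with squared error of order $N^{-2/n}$ for a bounded density of compact support \cite{GL}. Moving points to the barycenters of their assigned cells is analyzed in \cite{MSS} for a static target and separated points. The closest dynamic result is that of M\'erigot and Mirebeau \cite{MM}, who approximate generalized incompressible flows by $N$ paths, with an error governed by the quantization of a measure on path space.

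A planar example shows the difficulty. Let the demand be uniform on $[0,1]\times([-2,-1]\cup[1,2])$, with agents at $((i-\frac12)/N,0)$. The continuum optimum sends half of every agent up and half down. Under barycentric feedback the agents never move. If each picks a continuum path at random, an imbalance of order $N^{-1/2}$ must be serviced across the gap. We will see that the true loss has order $1/N$.

Our contributions, all for bounded convex domains in dimension $n\ge2$, are:
\begin{itemize}
\item An upper bound on the loss from indivisibility for any measurable demand, with no separation assumption on the agents. For identical agents it is $O(N^{-2/n})$ per unit time, plus a one-time $O(N^{-2/n}\log N)$.
\item A lower bound for every demand of bounded density. For identical agents it matches the upper bound on horizons of at least $\log N$ time constants.
\item A causal version for finitely many scenarios revealed in stages, and the rate $N^{-2/n}\log N$ for first-order mean-field control with Lipschitz semiconcave costs.
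\end{itemize}

The next section states the main result. We then study the geometry of nearly optimal continuum motions and use it to construct the discrete ones.

\section{Problem Formulation and Main Result}

Throughout, $n\ge2$ and $\Omega\subset\R^n$ is compact and convex with diameter $L>0$. We write $\D(\Omega)$ for the probability measures on $\Omega$, and $\bbW_2$ for those on $\R^n$ with finite second moment. The distance is
\begin{equation*}
\W_2^2(\mu,\nu)=\min\{\E|X-Y|^2: X\sim\mu,\ Y\sim\nu\}.
\end{equation*}
The letters $c,C$ denote positive constants that depend only on $n$ and may change from line to line.

The {\em demand} is any Borel map $D:[0,T]\to\D(\Omega)$. The initial {\em resource} $R_0\in\D(\Omega)$ has the form
\begin{equation}\label{resource}
R_0=R^c+\sum_{i=1}^N m_i\delta_{x_i},\qquad m_1\ge\dots\ge m_N>0,
\end{equation}
where the $x_i$ are distinct and $R^c$ has no atoms. Either part may be absent. A weight $\alpha>0$ sets the price of motion.

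\begin{problem}[Original Formulation]\label{orig}
Find the infimum $\cJ$ of
\begin{equation*}
\int_0^T \W_2^2(R_t,D_t)+\alpha\|V_t\|_{L^2(R_t)}^2\,dt
\end{equation*}
over smooth, compactly supported vector fields $V$, where $\partial_tR_t=-\nabla\cdot(V_tR_t)$ starts from $R_0$.
\end{problem}

\begin{problem}[Geometric Formulation]\label{geo}
Find the infimum $\cJ_g$ of
\begin{equation*}
\int_0^T \W_2^2(R_t,D_t)+\alpha|R_t'|^2\,dt
\end{equation*}
over absolutely continuous curves in $\bbW_2$ starting from $R_0$, where $|R_t'|$ is the metric speed.
\end{problem}

Both formulations come from \cite{EB}. Smoothness of $V$ makes explicit that each atom travels along one path, whereas Problem~\ref{geo} lets atoms split. Hence $\cJ\ge\cJ_g$, and we call the difference the {\em price of indivisibility}.

\subsection{Main Result}

The masses enter the upper bound through one number.

\begin{defn}[Granularity]
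The granularity of \eqref{resource} is
\begin{equation}\label{gran}
\gamma=\sum_{k=1}^N m_k\,k^{-2/n}\in[0,1].
\end{equation}
For {\em identical agents}, meaning that every $m_i=1/N$, all statements below also hold with the smaller value $\gamma=N^{-2/n}$.
\end{defn}

Comparing \eqref{gran} with an integral gives
\begin{equation}\label{heaviest}
\gamma\le\begin{cases} m_1\big(1+\log(1/m_1)\big), & n=2,\\[2pt] \frac{n}{n-2}\,m_1^{2/n}, & n\ge3.\end{cases}
\end{equation}

\begin{thm}\label{main}
Let $\tau=\sqrt\alpha\tanh(T/\sqrt\alpha)$.

(a) For every demand and every resource as above,
\begin{equation}\label{upper}
\cJ-\cJ_g\le CL^2\gamma\,\big(T+\tau\log(1/\gamma)\big),
\end{equation}
where the right side is zero if $\gamma=0$. If $D$ is constant in time, the logarithmic term can be omitted.

(b) If every $D_t$ has a density bounded by $\rho$, then
\begin{equation}\label{lower}
\cJ-\cJ_g\ge c\,\rho^{-2/n}(T-\tau)\sum_{i=1}^N m_i^{1+2/n}.
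\end{equation}

In particular, for $N\ge2$ identical agents, a demand as in (b), and $T\ge\sqrt\alpha\log N$,
\begin{equation}\label{law}
c\,\rho^{-2/n}\le\frac{\cJ-\cJ_g}{T\,N^{-2/n}}\le CL^2 .
\end{equation}
\end{thm}

Thus \eqref{law} holds for each individual instance, however irregularly the demand moves and however far it is from the swarm. In that situation, displacing the resource by the quantization distance $N^{-1/n}$ can change the cost by order $N^{-1/n}$. The theorem says that these first-order errors can be made to cancel and kept from growing.

The control behind (a) is simple. The continuum swarm is divided into $N$ groups, and each agent uses linear feedback to follow an average over its group. The groups are redrawn about $\log_2(1/\gamma)$ times at the start, and then once per time constant $\sqrt\alpha$.

Rescaling time by $\sqrt\alpha$ reduces everything to $\alpha=1$, which we assume in the proofs unless stated otherwise. We set
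\begin{equation*}
f(t)=\tanh(T-t),\qquad \dot f=f^2-1 .
\end{equation*}

\section{The Geometric Picture}

The aim of this section is to show that, in a nearly optimal continuum motion, a tight group of particles stays tight for a definite time.

\subsection{The Lagrangian Setting}

We use two standard facts. First, the laws $R_t$ of a random path $X$ with $\E\|X\|_{H^1}^2<\infty$ form an absolutely continuous curve with $|R_t'|^2\le\E|\dot X_t|^2$. Conversely, every absolutely continuous curve of finite energy arises this way, with equality \cite[Theorems~8.2.1, 8.3.1]{AGS}. Second, optimal couplings of measurably varying marginals can be chosen measurably \cite[Corollary~5.22]{Villani}. Probability spaces are enlarged as needed to glue couplings.

A {\em target process} is a jointly measurable $\Omega$-valued process $Y$ with $Y_t\sim D_t$ for almost every $t$. For $t<T$, define
\begin{equation}\label{qdef}
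q_t=\int_t^T\frac{\cosh(T-u)}{\cosh(T-t)}\,Y_u\,du,\qquad Z_t=\frac{q_t}{f(t)}.
\end{equation}
The point $Z_t$ is a weighted average of future targets, so it lies in $\Omega$. By Appendix~\ref{app_lq}, a particle tracks $Y$ optimally when
\begin{equation}\label{dyn}
\dot X=q-fX=f\,(Z-X),\qquad \dot q=fq-Y .
\end{equation}
Its cost on $[s,T]$ is then $f(s)|X_s-Z_s|^2+b_s(Y)$, where $b_s(Y)$ does not depend on $X_s$.

A {\em plan} from $\mu$ at time $s$ is a target process together with a solution $X$ of \eqref{dyn} such that $X_s\sim\mu$. Its cost is $\E\int_s^T|X-Y|^2+|\dot X|^2\,dt$. Let $U_s(\mu)$ be the value of Problem~\ref{geo} on $[s,T]$ starting from $\mu$, so that $\cJ_g=U_0(R_0)$ and $U_T=0$.

\begin{lem}\label{lagr}
For $\mu\in\bbW_2$ and $s<T$, $U_s(\mu)$ is the infimum of the costs of plans. Equivalently,
\begin{equation}\label{value}
U_s(\mu)=\inf_Y\big\{f(s)\W_2^2(\mu,\law Z_s)+\E\, b_s(Y)\big\}.
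\end{equation}
If $D_t=\nu$ on $[s,T]$, then $U_s(\mu)=f(s)\W_2^2(\mu,\nu)$.
\end{lem}

\begin{proof}
For any plan, the curve $\law X_t$ costs no more than the plan. Conversely, represent a curve by a random path $X$, and choose optimal couplings of $R_t$ and $D_t$ measurably. Using one independent uniform variable, sample $Y_t$ from the conditional law given $X_t$. The pair $(X,Y)$ has the same cost as the curve, and replacing $X$ by the solution of \eqref{dyn} with the same starting point does not increase it. Optimizing the coupling of $X_s$ with $Z_s$ gives \eqref{value}.

For static demand, constant target processes give the upper bound. The lower bound is the scalar reduction of \cite{EB}: $d(t)=\W_2(R_t,\nu)$ satisfies $|\dot d|\le|R'|$, and $\int_s^Td^2+\dot d^2\,dt\ge f(s)d(s)^2$ by Appendix~\ref{app_lq}.\footnote{The cost printed in \cite{EB} has an extra factor $1/2$, and the schedule $\sigma$ printed there lacks the normalization in \eqref{sigma}. We use the formulas derived here.}
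\end{proof}

\subsection{Exchanging Targets Within Groups}

Fix a plan from $R_0$ at time $0$ whose cost is at most $\cJ_g+\eps$. By \eqref{dyn}, $X_t\in\Omega$. Let $I$ be any finite-valued random variable, which we view as dividing the particles into groups. For random vectors $A,B$, write
\begin{equation*}
\Cov_I(A,B)=\E\big[(A-\E[A|I])\cdot(B-\E[B|I])\big]
\end{equation*}
and $\Var_IA=\Cov_I(A,A)$.

Two particles of a group may exchange targets, and near-optimality limits the resulting gain. The second inequality below is an averaged form of Mather's crossing argument \cite{Mather}, \cite[Chapter~8]{Villani}.

\begin{lem}\label{exchange}
Let $\kappa(t)=\coth t+f(t)$. For $0\le s<t<T$,
\begin{align}
\int_s^t\Cov_I(X_u,Y_u)\,du&\ge-\eps/2,\label{ex1}\\
\Var_Iq_t&\le\kappa(t)\big(\Cov_I(X_t,q_t)+\eps/2\big).\label{ex2}
\end{align}
\end{lem}

\begin{proof}
Let $(X',Y',q')$ be a copy of $(X,Y,q)$ that is conditionally independent given $I$, with the same conditional law. Replacing $Y$ by $Y'$ on a fixed time interval gives another target process. By Lemma~\ref{lagr}, this cannot lower the expected cost by more than $\eps$, whatever path from $X_0$ is used.

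Make the replacement on $[s,t]$ and keep $X$. The cost changes by $2\int_s^t\E[X\cdot(Y-Y')]\,du=2\int_s^t\Cov_I(X,Y)\,du$. This proves \eqref{ex1}.

Next make the replacement on $[t,T]$. On $[0,t]$ use the path $X_u+\eta\sinh u/\sinh t$, for a random vector $\eta$, and track $Y'$ optimally afterwards. By \eqref{perturb}, the cost before $t$ changes by
\begin{equation*}
2\eta\cdot(q_t-f(t)X_t)+|\eta|^2\coth t .
\end{equation*}
The cost after $t$ changes by
\begin{equation*}
f(t)\big(|X_t+\eta|^2-|X_t|^2\big)-2q_t'\cdot(X_t+\eta)+2q_t\cdot X_t,
\end{equation*}
plus the difference of one functional evaluated at $Y'$ and at $Y$, which has mean zero. The two displays add to $2(q_t-q_t')\cdot(X_t+\eta)+\kappa|\eta|^2$. With $\eta=(q_t'-q_t)/\kappa$, the mean of this expression is $2\Cov_I(X_t,q_t)-2\Var_Iq_t/\kappa$. This proves \eqref{ex2}.
\end{proof}

We measure the tightness of the groups using the midpoint
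\begin{equation}\label{mid}
\Xi_t=\tfrac12(X_t+Z_t)\in\Omega,\qquad \dot X=2f\,(\Xi-X).
\end{equation}
Although whole paths live in an infinite-dimensional space, this single vector in $\R^n$ controls a group over a time window.

\begin{lem}\label{window}
If $0<s<s'\le T$ and $s'-s\le\min(s,1)$, then
\begin{equation*}
\int_s^{s'}4f^2\Var_I\Xi_t\,dt\le78\big(f(s)\Var_I\Xi_s+\eps\big).
\end{equation*}
\end{lem}

\begin{proof}
Put $A=f(s)\Var_I\Xi_s+\eps$ and
\begin{equation*}
\chi(t)=\Cov_I(X_t,q_t),\qquad w(t)=A+\int_s^t\Var_Iq_u\,du .
\end{equation*}
Polarization gives $\Cov_I(X_s,Z_s)\le\Var_I\Xi_s$, so $\chi(s)\le A-\eps$. By \eqref{dyn}, $\dot\chi=\Var_Iq-\Cov_I(X,Y)$. Hence \eqref{ex1} gives $\chi\le w-\eps/2$, and then \eqref{ex2} gives $\dot w\le\kappa w$. Since $\kappa(t)\le2+1/t$, we obtain $w\le2e^2A\le15A$ on the window. Therefore
\begin{equation*}
\chi\le15A,\qquad\int_s^{s'}\Var_Iq_t\,dt\le14A .
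\end{equation*}
Now expand $2f\Xi=fX+q$:
\begin{equation}\label{expand}
4f^2\Var_I\Xi=f^2\Var_IX+2f\chi+\Var_Iq .
\end{equation}
By \eqref{ex2}, $\chi(s)\ge-\eps/2$, so \eqref{expand} gives $f(s)^2\Var_IX_s\le4A$. Also $\frac{d}{dt}\Var_IX=2\chi-2f\Var_IX\le30A$. As $f\le1$ is decreasing, $f^2\Var_IX\le34A$ on the window. Integrating \eqref{expand} gives at most $(34+30+14)A$.
\end{proof}

\section{Discrete Resource / Static Demand}

We now work with labeled agents at positions $x_i\in\Omega$, not necessarily distinct, whose masses sum to one. Given $H^1$ paths $x_i(t)$, write $R_t^N=\sum_im_i\delta_{x_i(t)}$ and
\begin{equation*}
\ell^N(t)=\W_2^2(R_t^N,D_t)+\sum_im_i|\dot x_i(t)|^2 .
\end{equation*}
Appendix~\ref{app_field} converts the paths we construct into vector fields. A {\em labeling} is a random index $I$ that equals $i$ with probability $m_i$.

The next lemma finds an almost optimal assignment in which the groups are tight.

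\begin{lem}\label{group}
For every $\Omega$-valued random vector $\Xi$ there is a labeling $I$ such that, with $\mu=\sum_im_i\delta_{x_i}$,
\begin{equation*}
\big[\E|x_I-\Xi|^2-\W_2^2(\mu,\law\Xi)\big]+\Var_I\Xi\le CL^2\gamma .
\end{equation*}
Both terms on the left are nonnegative.
\end{lem}

\begin{proof}
{\em Basic step.} Let $I^*$ be a labeling and put $P=x_{I^*}+\Xi$, in the spirit of Minty's change of variables \cite{Minty}. Then $P$ lies in a cube $Q$ of side $2L$. Let $B$ be a random ``bin'' taking at most $p$ values, and let $\xi_B=\E[\Xi|B]$.

The joint laws of $(I,B)$ with the given marginals form a transportation polytope. Choose a vertex maximizing $\E[x_I\cdot\xi_B]$, and sample $I$ given $B$ independently of $\Xi$. Then $\E[x_I\cdot\Xi]\ge\E[x_{I^*}\cdot\xi_B]$, so the assignment cost increases by at most $2\Cov_B(x_{I^*},\Xi)$. Expanding $\Var_BP$ yields
\begin{equation}\label{basic}
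\E|x_I-\Xi|^2-\E|x_{I^*}-\Xi|^2+\Var_B\Xi\le\Var_BP .
\end{equation}
In both cases below we start from an optimal $I^*$.

{\em Identical agents.} We stratify along a Hilbert curve, as in \cite{HO}. This is a surjection $H:[0,1]\to Q$ with $|H(u)-H(v)|\le CL|u-v|^{1/n}$. Divide $\min H^{-1}(P)$ into $N$ quantile bins of probability $1/N$, breaking ties at random. The bins correspond to intervals whose lengths $l_b$ sum to at most one. Since $n\ge2$, concavity gives
\begin{equation*}
\Var_BP\le\frac{CL^2}{N}\sum_{b=1}^Nl_b^{2/n}\le CL^2N^{-2/n}.
\end{equation*}
By Birkhoff's theorem, the chosen vertex is a bijection between agents and bins. Thus $\Var_I\Xi=\Var_B\Xi$, and \eqref{basic} proves the claim.

{\em General masses.} We iterate vertex rounding, a device familiar from \cite{BF}. Take $j_0\ge1$ with $2^{j_0}\ge N$, and declare all agents active. In round $j=j_0,\dots,1$, at most $2^j$ agents will be active.

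Divide $Q$ into $p=\lfloor2^{(j-1)/n}\rfloor^n$ equal cubes, each of diameter at most $CL2^{-j/n}$. Apply the basic step conditionally on the current label being active, with $B$ the cube containing $P$. A vertex of a transportation polytope with $M$ rows and $p$ columns has at most $M+p-1$ positive entries. Hence at most $p-1<2^{j-1}$ agents use more than one bin. These stay active, and the others retire with their groups fixed. After round $1$, all have retired.

For a retiring agent, the conditional law of $\Xi$ is that of its bin. By \eqref{basic}, the increase in assignment cost in round $j$, plus the contribution of the retiring agents to $\Var_I\Xi$, is at most $CL^22^{-2j/n}$ times the active mass. The total is at most
\begin{equation*}
CL^2\sum_{j\ge1}2^{-2j/n}\!\!\sum_{k\le\min(2^j,N)}\!\!m_k\le CL^2\sum_km_kk^{-2/n}.\qedhere
\end{equation*}
\end{proof}

For a static demand, a single application suffices.

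\begin{cor}\label{static}
If $D$ is constant, there are straight paths in $\Omega$, of speed at most $L$, with $\int_0^T\ell^N\,dt\le U_0(R_0^N)+CL^2\gamma T$.
\end{cor}

\begin{proof}
Apply Lemma~\ref{group} to $\Xi\sim D$, and let $\dot x_i=f\,(\xi_i-x_i)$ with $\xi_i=\E[\Xi|I=i]$. Keeping this assignment costs
\begin{multline*}
f(0)\,\E|x_I(0)-\xi_I|^2+T\Var_I\Xi\\
=f(0)\,\E|x_I(0)-\Xi|^2+(T-f(0))\Var_I\Xi .
\end{multline*}
Now use $f(0)\le T$ and Lemma~\ref{lagr}.
\end{proof}

\section{Discrete Resource / Time-Varying Demand}

\subsection{Following a Continuum Plan}

We alternate between regrouping (Lemma~\ref{group}) and moving with fixed groups (Lemma~\ref{window}). For later use, we allow the construction to stop at an intermediate time $S$.

\begin{prop}\label{follow}
For any initial positions in $\Omega$ and any $0<S\le T$, there are paths in $\Omega$, of speed at most $2L$, such that
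\begin{multline*}
\int_0^S\ell^N\,dt+U_S(R_S^N)-U_0(R_0^N)\\
\le CL^2\gamma f(0)\big(S+1+\log(1/\gamma)\big).
\end{multline*}
\end{prop}

\begin{proof}
{\em Construction.} Fix a plan from $R_0^N$ that is optimal up to $\eps=f(0)L^2\gamma$. Let $t_0=0$, $t_1=\min(\gamma,S)$, and
\begin{equation*}
t_{k+1}=\min\big(t_k+\min(t_k,1),\,S\big),
\end{equation*}
stopping at $t_{K+1}=S$. Then $K\le S+1+\log_2(1/\gamma)$.

On $[0,t_1)$ use a labeling with $x_I(0)=X_0$. On $[t_k,t_{k+1})$, $k\ge1$, use the labeling that Lemma~\ref{group} provides for $\Xi_{t_k}$ and the current positions $x_i(t_k)$. The agents obey
\begin{equation}\label{control}
\dot x_i(t)=2f(t)\big(\E[\Xi_t\,|\,I=i]-x_i(t)\big).
\end{equation}
These paths are deterministic, stay in $\Omega$, and have speed at most $2L$.

{\em Comparison functional.} Put $e=x_I-X$. By \eqref{mid}, the following two expressions agree:
\begin{align}
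\Phi&=\E\big[2f|e|^2-2e\cdot\dot X\big]\label{phi1}\\
&=2f\,\E\big[|x_I-\Xi|^2-|X-\Xi|^2\big].\label{phi2}
\end{align}
We have $\Phi(0)=0$. At a regrouping time $t_k$, the old assignment cost $\E|x_I-\Xi|^2$ is at least the optimal one. So \eqref{phi2} and Lemma~\ref{group} show that $\Phi$ jumps upward by at most $Cf(0)L^2\gamma$.

Let $\ell=\E[|X-Y|^2+|\dot X|^2]$ be the running cost of the plan. Since $(x_I,Y_t)$ couples $R_t^N$ with $D_t$, identity \eqref{perturb} gives, within each window,
\begin{equation*}
\ell^N-\ell\le\E\big[|e|^2+|\dot e|^2\big]+2\tfrac{d}{dt}\E[e\cdot\dot X].
\end{equation*}
Adding the derivative of \eqref{phi1} removes the first-order term. Using $\dot f=f^2-1$,
\begin{equation*}
\ell^N-\ell+\dot\Phi\le\E|\dot e+2fe|^2-(1+2f^2)\,\E|e|^2 .
\end{equation*}
By \eqref{mid} and \eqref{control}, $\dot e+2fe=2f(\E[\Xi|I]-\Xi)$. Thus
\begin{equation}\label{dissip}
\ell^N-\ell+\dot\Phi\le4f^2\Var_I\Xi .
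\end{equation}

{\em Summation.} The right side of \eqref{dissip} integrates to at most $4f(0)L^2\gamma$ on the first window. On every later window it integrates to at most $Cf(0)L^2\gamma$, by Lemmas~\ref{window} and~\ref{group}. Including the jumps,
\begin{equation*}
\int_0^S(\ell^N-\ell)\,dt+\Phi(S)\le C(K+1)f(0)L^2\gamma .
\end{equation*}
Finally, use $Y$ as a target process from the starting point $x_I(S)$. Lemma~\ref{lagr} gives
\begin{equation*}
U_S(R_S^N)-\int_S^T\ell\,dt\le\E\big[f|e|^2-2e\cdot\dot X\big]_{t=S}\le\Phi(S),
\end{equation*}
where every term is zero if $S=T$. Combine the last two displays with $\int_0^T\ell\,dt\le U_0(R_0^N)+\eps$.
\end{proof}

\subsection{The Gain from Splitting}

For the lower bound, take any control in Problem~\ref{orig}, or any paths of labeled agents, and choose optimal assignments measurably in time. Let the probability measure $\nu_{i,t}$ be the distribution of the demand served by agent $i$, so that $m_i\nu_{i,t}\le D_t$. Define
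\begin{equation}\label{sigma}
\sigma(t)=1-\frac{\cosh(T-t)}{\cosh T}.
\end{equation}
We have $\sigma-\ddot\sigma=1$ and $\sigma(0)=\dot\sigma(T)=0$. Hence
\begin{equation*}
\int_0^T\sigma^2+\dot\sigma^2\,dt=\int_0^T\sigma\,dt=T-\tau .
\end{equation*}
A bar will denote the time average with weight $\sigma/(T-\tau)$.

\begin{lem}\label{split}
Let $r_i(t)=\min_z\int|y-z|\,d\nu_{i,t}(y)$. The cost of the given motion is at least
\begin{equation*}
\cJ_g+\frac{T-\tau}{n^2}\sum_im_i\bar r_i^{\,2}.
\end{equation*}
\end{lem}

\begin{proof}
Let $a_{ik}(t)$ be the mean absolute deviation of the coordinate $y_k$ from its median under $\nu_{i,t}$. Since $r_i\le\sum_ka_{ik}$, each agent has a coordinate $k$ with $\eta_i:=\bar a_{ik}\ge\bar r_i/n$.

Cut $\nu_{i,t}$ into two halves of equal mass at that median. The means of $y_k$ over the halves differ by $2a_{ik}(t)$. Split agent $i$ into two halves, displaced from $x_i(t)$ by $\pm\eta_i\sigma(t)$ along coordinate $k$, and let each serve the corresponding half of $\nu_{i,t}$. The cross terms in the kinetic energy cancel, and the total cost changes by
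\begin{equation*}
m_i\!\int_0^T\!\eta_i^2(\sigma^2+\dot\sigma^2)-2\eta_i\sigma a_{ik}\,dt=-(T-\tau)m_i\eta_i^2 .
\end{equation*}
Do this for every agent. Since $\sigma(0)=0$, the result is feasible for Problem~\ref{geo}, so its cost is at least $\cJ_g$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
(a) Replace $R_0$ by the grid approximation $R_0^h$ of Appendix~\ref{app_field}, with granularity $\gamma_h$. Proposition~\ref{follow} with $S=T$, Lemma~\ref{field}, and $f(0)=\tau\le\min(1,T)$ give
\begin{equation*}
\cJ\le U_0(R_0^h)+CL^2\gamma_h\big(T+\tau\log(1/\gamma_h)\big)+O(h).
\end{equation*}
By \eqref{value}, $U_0$ is Lipschitz on $\D(\Omega)$, so $U_0(R_0^h)\to\cJ_g$.

The sum \eqref{gran} is the maximum of $\sum_km_kk^{-2/n}$ over orderings of the masses. It is therefore monotone and subadditive in the mass vector. For small $h$ the atoms lie in different cubes, and the largest $R^c$-mass of a cube tends to zero. So \eqref{heaviest} gives $\gamma_h\to\gamma$. For identical agents the masses are unchanged for small $h$, and we may take $\gamma_h=N^{-2/n}$. This proves \eqref{upper}. For static demand, use Corollary~\ref{static} instead.

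(b) The density of $\nu_{i,t}$ is at most $\rho/m_i$. Under this constraint the mean distance to a point is smallest for a uniform ball. Hence $r_i(t)\ge\frac{n}{n+1}(m_i/(\rho\omega_n))^{1/n}$, where $\omega_n$ is the volume of the unit ball. Lemma~\ref{split} now gives \eqref{lower}.

For \eqref{law}, note that $T\ge\log N\ge\log2$ implies both $\tau\log(1/\gamma)\le T$ and $T-\tau\ge T/8$.
\end{proof}

The two bounds also describe optimal motions. For $N\ge2$ identical agents, $T\ge\sqrt\alpha\log N$, and any demand, every control within $L^2TN^{-2/n}$ of optimal satisfies $\frac1N\sum_i\bar r_i^{\,2}\le CL^2N^{-2/n}$. On average, each agent serves a small territory, even when that territory is far away.

\section{Stochastic Demand / General Costs}

Tracking costs bound many other functionals from above, with equality at a prescribed point. Proposition~\ref{follow} therefore has consequences beyond Problem~\ref{orig}.

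\subsection{Demand Revealed in Stages}

Suppose the demand is drawn from a known distribution on finitely many trajectories. Let $0=s_0<\dots<s_K=T$, and suppose its restriction to $[s_k,s_{k+1})$ is revealed at time $s_k$.

\begin{cor}
For labeled agents in $\Omega$, there is a causal policy whose expected cost exceeds the optimal causal cost in Problem~\ref{geo} by at most
\begin{equation*}
CL^2\gamma\,\Big(T+K\sqrt\alpha\,\big(1+\log(1/\gamma)\big)\Big).
\end{equation*}
\end{cor}

\begin{proof}
Let $\mathcal C_s$ be the class of functions on $\bbW_2$ of the form $\inf_a\{f(s)\W_2^2(\cdot,\nu_a)+c_a\}$ with $\nu_a\in\D(\Omega)$ and $c_a\in\R$. It is closed under infima. It is also closed under finite convex combinations, because gluing gives
\begin{multline*}
\sum_jp_j\W_2^2(\mu,\nu_j)\\
=\inf\Big\{\W_2^2(\mu,\law\bar Z)+\sum_jp_j\E|Z^j-\bar Z|^2\Big\},
\end{multline*}
where the infimum is over couplings of $Z^j\sim\nu_j$ and $\bar Z=\sum_jp_jZ^j$.

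Let $G_k$ be the optimal expected continuum cost-to-go just before the observation at $s_k$, for a given history. We claim $G_k\in\mathcal C_{s_k}$. This holds for $G_K=0$. Suppose $G_{k+1}$ is represented by pairs $(\nu_a,c_a)$. Let $U^a$ be the value function for the demand that equals the revealed one until $s_{k+1}$ and equals $\nu_a$ afterwards. By Lemma~\ref{lagr}, $G_{k+1}=\inf_a\{U^a_{s_{k+1}}+c_a\}$. The cost-to-go just after the observation at $s_k$ is therefore
\begin{equation}\label{post}
\inf_a\{U^a_{s_k}+c_a\},
\end{equation}
which belongs to $\mathcal C_{s_k}$ by \eqref{value}. Averaging over the observation proves the claim.

At time $s_k$, choose $a$ attaining \eqref{post} at $R^N_{s_k}$ up to $L^2\gamma$. Apply Proposition~\ref{follow} to the corresponding demand, starting at $s_k$ and stopping at $s_{k+1}$. The stage cost plus $G_{k+1}(R^N_{s_{k+1}})$ exceeds \eqref{post} by at most $CL^2\gamma(s_{k+1}-s_k+1+\log(1/\gamma))$. Take expectations and sum over $k$.
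\end{proof}

\subsection{Semiconcave Mean-Field Control}

Call $F:\bbW_2\to\R$ {\em $\lambda$-semiconcave} if $X\mapsto F(\law X)-\lambda\E|X|^2$ is concave on $L^2([0,1];\R^n)$. Let $\mathcal V(\mu)$ be the infimum of
\begin{equation*}
\int_0^TF(R_t)+|R_t'|^2\,dt+G(R_T)
\end{equation*}
over absolutely continuous curves from $\mu$. Let $\mathcal V^N(x)$ be the corresponding infimum over paths of $N$ identical agents from $x=(x_1,\dots,x_N)$, with kinetic energy $\frac1N\sum_i|\dot x_i|^2$.

\begin{cor}
Let $F$ and $G$ be $\lambda_0$-semiconcave and $\Lambda$-Lipschitz for the 1-Wasserstein distance. For all $N\ge2$ and $x\in\Omega^N$,
\begin{equation*}
0\le\mathcal V^N(x)-\mathcal V(R_0^N)\le C'N^{-2/n}\log N,
\end{equation*}
where $C'$ depends only on $n,L,T,\lambda_0,\Lambda$. If $\Omega$ has interior, the exponent $2/n$ cannot be improved for Lipschitz semiconcave costs.
\end{cor}\begin{proof}
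The left inequality is immediate. For the right one, we reduce to a tracking problem in three steps.

{\em Supporting targets.} Let $\lambda>\lambda_0$, $\lambda>0$, and $X\sim\mu$. A continuous concave function has a supergradient, so there is $\xi\in L^2$ with
\begin{equation*}
F(\law(X+A))\le F(\mu)+\E[\xi\cdot A]+\lambda\E|A|^2
\end{equation*}
for all $A\in L^2$. The Lipschitz bound forces $|\xi|\le\Lambda$ almost surely. Put $\nu=\law(X-\xi/(2\lambda))$. Complete the square, and take the infimum over $X+A\sim\mu'$. Since $\E|\xi/(2\lambda)|^2\ge\W_2^2(\mu,\nu)$, we get
\begin{equation}\label{support}
F(\mu')-F(\mu)\le\lambda\big[\W_2^2(\mu',\nu)-\W_2^2(\mu,\nu)\big]
\end{equation}
for all $\mu'$. The same argument applies to $G$.

{\em Bounded speed.} Represent a nearly optimal curve $R$ by a random path, and truncate its speed at $v=\Lambda(T+1)/2$. Let $E=\E\int_0^T(|\dot X|-v)_+\,dt$. The terms with $F$ and $G$ increase by at most $\Lambda(T+1)E$, while the kinetic energy falls by at least $2vE$. So we may assume that all speeds are at most $v$.

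{\em Reduction.} Fix $\lambda$ so large that both $\lambda$ and $\beta=\sqrt\lambda\tanh1$ exceed $\max(\lambda_0,0)$, and set $\alpha=1/\lambda$. On each interval $[t_j,t_{j+1})$ of a fine partition of $[0,T]$, let $D_t$ be the target in \eqref{support} for $\mu=R_{t_j}$. On $[T,T+\sqrt\alpha]$, let $D_t$ be the target $\nu_G$ for $G$ at $R_T$, with constant $\beta$. All these measures live in a ball whose size depends only on the listed parameters.

Multiply this tracking cost by $\lambda$. By Lemma~\ref{lagr}, the last interval costs at least $\beta\W_2^2(\cdot,\nu_G)$ from any state, and a continuum can attain this value. Proposition~\ref{follow} thus gives agent paths with
\begin{multline*}
\int_0^T\lambda\W_2^2(R^N_t,D_t)+\tfrac1N\textstyle\sum_i|\dot x_i|^2\,dt+\beta\W_2^2(R^N_T,\nu_G)\\
\le\int_0^T\lambda\W_2^2(R_t,D_t)+|R_t'|^2\,dt\\+\beta\W_2^2(R_T,\nu_G)+C'N^{-2/n}\log N .
\end{multline*}
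Apply \eqref{support} to $F$ and $G$. The error from replacing $R_{t_j}$ by $R_t$ vanishes with the mesh, because $R$ is Lipschitz in time.

For sharpness, let $\psi(z)=|z|^2$ for $|z|\le L$ and $\psi(z)=2L|z|-L^2$ otherwise. Take $G=0$, and let $F$ be the optimal transport cost, with cost function $\psi(x-y)$, to the uniform law on $\Omega$. This $F$ is $2L$-Lipschitz and $1$-semiconcave. Projecting paths onto $\Omega$ shows that both values agree with those of the tracking problem, to which Lemma~\ref{split} applies.
\end{proof}

\section{Discussion/Conclusion}

We have measured how far the original and geometric formulations of swarm tracking differ when the resource has atoms. For identical agents, a demand of bounded density, and a horizon of at least $\sqrt\alpha\log N$, the difference per unit time has order $1/N$ in the plane and $N^{-2/3}$ in space. Given a sufficiently accurate continuum plan, this order is attained using one sort and one linear assignment problem per window, together with the feedback \eqref{control}.

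Where are the estimates not known to be sharp? For a moving demand with $T$ and $\alpha$ fixed, our upper and lower bounds for identical agents differ by a factor $\log N$. The factor comes from the singularity $\kappa(t)\sim1/t$ in \eqref{ex2}, which forces short windows near the start. We do not know whether it can be removed. We also do not claim that \eqref{gran} is the sharp dependence on unequal masses.

Two further questions remain. Our causal bound deteriorates with the number of observations, so it does not cover continuously arriving information. The exchange argument also relies on velocity control, and agents with inertia may have a different price of indivisibility.

\appendices

\section{The Single-Particle LQ Tracking Problem}\label{app_lq}

Let $y:[s,T]\to\R^n$ be bounded and measurable, and define $q$ and $z=q/f$ as in \eqref{qdef}. Then $\dot q=fq-y$ and $q(T)=0$. For any $H^1$ path $x$, direct expansion gives
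\begin{multline*}
|x-y|^2+|\dot x|^2+\tfrac{d}{dt}\big(f|x|^2-2q\cdot x\big)\\
=|\dot x+fx-q|^2+|y|^2-|q|^2 .
\end{multline*}
Therefore $\int_s^T|x-y|^2+|\dot x|^2\,dt$ is minimized, for given $x(s)$, by $\dot x=q-fx$. The minimum is $f(s)|x(s)-z(s)|^2+b_s(y)$, where
\begin{equation*}
b_s(y)=\int_s^T|y|^2-|q|^2\,dt-f(s)|z(s)|^2 .
\end{equation*}
If $y$ is constant, then $z=y$ and $b_s(y)=0$.

The minimizer satisfies $\ddot x=x-y$. Consequently, for every $H^1$ path $e$,
\begin{multline}\label{perturb}
|x+e-y|^2+|\dot x+\dot e|^2-|x-y|^2-|\dot x|^2\\
=|e|^2+|\dot e|^2+2\tfrac{d}{dt}(e\cdot\dot x).
\end{multline}

\section{From Agent Paths to Vector Fields}\label{app_field}

For small $h>0$, choose a grid of side $h$ whose faces have zero $R_0$-mass. Let $Q_j$ be its open cubes of positive mass, pick $y_j\in Q_j\cap\Omega$, and set $R_0^h=\sum_jR_0(Q_j)\delta_{y_j}$. Then $\W_2(R_0^h,R_0)\le\sqrt n\,h$.

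\begin{lem}\label{field}
Consider agent paths from $R_0^h$ that lie in $\Omega$ and have speed at most $2L$. There is a field $V$, admissible in Problem~\ref{orig}, whose cost from $R_0$ is at most $\int_0^T\ell^N\,dt+O(h)$. The implied constant depends only on $n,L,T$.
\end{lem}

\begin{proof}
Delay the paths by $3h$ and mollify them at scale $h$. The resulting smooth paths $\tilde y_j$ are constant on $[0,2h]$, lie within $O(h)$ of the original ones, and have no larger energy or maximum speed.

Let $\theta$ be smooth, zero on $[0,2h]$, and positive afterwards. Each set $\{(\tilde y_k(t)-\tilde y_j(t))/\theta(t):2h<t\le T\}$ is Lebesgue-null, since $n\ge2$. So there are vectors $w_j$, with $\|\theta w_j\|_{C^1}\le h$, for which the paths $\hat y_j=\tilde y_j+\theta w_j$ never collide.

Choose closed cubes $K_j\subset Q_j$ containing $y_j$, with total $R_0$-mass at least $1-h$. Choose a smooth $\zeta:[0,T]\to(0,1]$ with $\zeta(0)=1$ and $|\dot\zeta|\le1/h$, equal to a constant on $[2h,T]$. If this constant is small enough, the moving sets
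\begin{equation*}
\hat y_j(t)+\zeta(t)\,(K_j-y_j)
\end{equation*}
are disjoint at all times; on $[0,2h]$ they lie inside the $K_j$. Each is carried by an affine vector field. Cutting these fields off in small disjoint space-time neighborhoods gives a smooth, compactly supported $V$ with $|V|\le2L+\sqrt n+2$.

A particle starting in $K_j$ stays within $O(h)$ of agent $j$ and spends at most $O(h)$ more energy. The remaining mass is at most $h$ and has bounded speed, so it contributes $O(h)$ to both terms of the cost.
\end{proof}

\begin{thebibliography}{99}

\bibitem{EB} M. Emerick and B. Bamieh, ``Continuum swarm tracking control: A geometric perspective in Wasserstein space,'' in {\em Proc. 62nd IEEE Conf. Decision and Control}, pp.~1367--1374, 2023.

\bibitem{EPB} M. Emerick, S. Patterson, and B. Bamieh, ``Optimal assignment and motion control in two-class continuum swarms,'' arXiv:2407.18159, 2024.

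\bibitem{EJB} M. Emerick, J. Jonas, and B. Bamieh, ``Causal tracking of distributions in Wasserstein space: A model predictive control scheme,'' arXiv:2403.15702, 2024.

\bibitem{CLOS} G. Cavagnari, S. Lisini, C. Orrieri, and G. Savar\'e, ``Lagrangian, Eulerian and Kantorovich formulations of multi-agent optimal control problems: Equivalence and Gamma-convergence,'' {\em J. Differential Equations}, vol.~322, pp.~268--364, 2022.

\bibitem{CDJM} A. Cecchin, S. Daudin, J. Jackson, and M. Martini, ``Quantitative convergence for mean field control with common noise and degenerate idiosyncratic noise,'' arXiv preprint, 2024.

\bibitem{Munoz} S. Munoz, ``The optimal rate of convergence in mean field control via recoupled shadow flows,'' arXiv:2607.11062, 2026.

\bibitem{Chizat} L. Chizat, P. Roussillon, F. L\'eger, F.-X. Vialard, and G. Peyr\'e, ``Faster Wasserstein distance estimation with the Sinkhorn divergence,'' in {\em Advances in Neural Information Processing Systems}, 2020.

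\bibitem{GL} S. Graf and H. Luschgy, {\em Foundations of Quantization for Probability Distributions}. Springer, 2000.

\bibitem{MSS} Q. M\'erigot, F. Santambrogio, and C. Sarrazin, ``Non-asymptotic convergence bounds for Wasserstein approximation using point clouds,'' arXiv:2106.07911, 2021.

\bibitem{MM} Q. M\'erigot and J.-M. Mirebeau, ``Minimal geodesics along volume-preserving maps, through semidiscrete optimal transport,'' {\em SIAM J. Numer. Anal.}, vol.~54, no.~6, 2016.

\bibitem{AGS} L. Ambrosio, N. Gigli, and G. Savar\'e, {\em Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, 2005.

\bibitem{Villani} C. Villani, {\em Optimal Transport: Old and New}. Springer, 2009.

\bibitem{Mather} J. N. Mather, ``Action minimizing invariant measures for positive definite Lagrangian systems,'' {\em Math. Z.}, vol.~207, pp.~169--207, 1991.

\bibitem{Minty} G. J. Minty, ``Monotone (nonlinear) operators in Hilbert space,'' {\em Duke Math. J.}, vol.~29, pp.~341--346, 1962.

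\bibitem{HO} Z. He and A. B. Owen, ``Extensible grids: Uniform sampling on a space filling curve,'' {\em J. R. Stat. Soc. Ser. B}, vol.~78, no.~4, pp.~917--931, 2016.

\bibitem{BF} J. Beck and T. Fiala, ``\,`Integer-making' theorems,'' {\em Discrete Appl. Math.}, vol.~3, pp.~1--8, 1981.

\end{thebibliography}

\end{document}
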